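# Reducing Two-Level Algebraic Expected Utility to One Level Is Undecidable When the Semiring May Be Noncommutative

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng (2006) axiomatized algebraic expected utility (AEU) for a given semiring-valued plausibility measure, and asked whether a two-level AEU can be replaced by an equivalent one-level AEU. We study this question on finite decision problems, with naturally ordered semirings and normalized utilities. For the criterion of Giang and Shenoy, a replacement exists for all utility assignments only when one level is degenerate. In general, its existence is undecidable, even for tie-free preferences generated by two ordinary probability distributions. This holds for every class of semirings that contains the nonnegative parts of ordered division rings, so no effectively checkable axioms characterize AEU over such a class. The proof uses noncommutative multiplication, which the definition of AEU allows. For complete preferences and commutative semirings in which 1 is the sum of two equal elements, we show that the problem is decidable.

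## 1 INTRODUCTION

A representation theorem is most informative when its conditions can be tested on preferences alone. On a finite decision problem, such a test exists for subjective expected utility, since it amounts to solving polynomial inequalities over the reals (Tarski (1951)). For generalized expected utility no test is needed, since every preference relation has a representation (Chu and Halpern (2003)).

Algebraic expected utility (AEU) lies between these two models. It keeps the formula of expected utility and replaces the reals by a semiring. Weng (2006) gave two axiomatizations of it, both of which take the semiring and the plausibility measure as given. He also observed that the construction can be applied twice, as in the criterion of Giang and Shenoy (2003), and asked whether some one-level plausibility measure yields an AEU equivalent to such a two-level AEU. Here the semiring is no longer given. A general answer would thus call for a version of his theorems in which it is recovered from the preferences.

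We show how far one can go in this direction on finite problems. Throughout, semirings carry their natural order and utilities are normalized at the best and worst consequences.

- The criterion of Giang and Shenoy reduces to one level for all utility assignments if and only if one of its levels is degenerate (Theorem 1).
- Reducibility is undecidable, already with two priors, a fixed set of consequences and no ties (Theorem 2). No algorithm even separates the criteria that reduce on an ordered division ring from those that reduce on no semiring. Restricting to totally ordered semirings, or imposing Weng's solvability conditions, therefore does not help.
- For complete preferences, reducibility to a commutative semiring containing an element $h$ with $h\oplus h=1$ is decidable (Theorem 3). Among such semirings, commutativity thus makes the difference.

Section 2 gives the definitions. Section 3 proves the first two results and Section 4 the third. Section 5 discusses related works, and Section 6 concludes.

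## 2 FRAMEWORK

Let $S$ be a finite set of states and $X$ a finite set of consequences, with a best element $\overline x$ and a strictly worse worst element $\underline x$. A preference relation $\succsim$ is a preorder on the set of acts $X^S$. It is *linear* if it is complete and no two distinct acts are indifferent.

We write the semiring operations $\oplus$ and $\otimes$ as sum and product. As in Weng (2006), the product need not be commutative.

**Definition 1** *A* scale *is a semiring $P$ whose natural preorder, defined by $\lambda\ge\mu$ iff $\lambda=\mu+\nu$ for some $\nu$, is antisymmetric.*

Weng assumes that the order implies the existence of such a $\nu$. The converse holds as soon as 0 is least and addition is monotone.

We say that $\lambda$ *absorbs* $\nu$ if $\lambda+\nu=\lambda$. Antisymmetry gives the following rule.

(Abs) If $\lambda$ absorbs $\nu$, $\lambda'\ge\lambda$, and $\nu'\le j\nu$ for an integer $j$, then $\lambda'$ absorbs $\nu'$.

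Let $P_2=\{\langle\lambda,\mu\rangle:\lambda+\mu=1\}$. Pairs are compared by $\langle\lambda,\mu\rangle\ge_2\langle\lambda',\mu'\rangle$ iff $\lambda\ge\lambda'$ and $\mu'\ge\mu$.

**Definition 2** *A* one-level representation *of $\succsim$ on a scale $P$ consists of $p:S\to P$ with $\sum_s p(s)=1$ and $u=\langle u_1,u_2\rangle:X\to P_2$ with $u(\overline x)=\langle1,0\rangle$ and $u(\underline x)=\langle0,1\rangle$, such that $f\succsim g\Leftrightarrow AEU(f)\ge_2AEU(g)$, where*
$$AEU(f)=\langle A_1(f),A_2(f)\rangle,\qquad A_i(f)=\sum_{s\in S}p(s)\,u_i(f(s)).$$

This normalization of $u$ is the one produced by Weng's proofs. For an event $B$ we write $p(B)=\sum_{s\in B}p(s)$.

An *ordered division ring* is a division ring with a total order compatible with its operations. Its nonnegative elements form a scale, which we call a *division scale*. Since differences and quotients exist, division scales satisfy Weng's solvability conditions $E_1$ and $E_2$. An element $y$ of the ring is *infinitesimal* if $-1<jy<1$ for all integers $j$.

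A two-level AEU first evaluates an act under several plausibility distributions, then aggregates the results with a distribution over these distributions. We need two instances.

The first is the *partially consonant criterion* of Giang and Shenoy (2003). The set $S$ is partitioned into blocks $B_i$ with probabilities $m_i>0$. A function $\pi:S\to(0,1]$ has maximum 1 on each block, and each consequence has a utility $\langle v_1(x),v_2(x)\rangle\in[0,1]^2$ with maximum 1, normalized as above. Acts are compared by applying $\ge_2$ to
$$V(f)=\sum_i m_i\Big\langle\max_{s\in B_i}\pi(s)v_1(f(s)),\ \max_{s\in B_i}\pi(s)v_2(f(s))\Big\rangle .$$

The second uses probability at both levels, which gives the form studied by Klibanoff et al. (2005). A *two-prior criterion* is
$$V(f)=\tfrac13\,\varphi\Big(\sum_s q(s)v(f(s))\Big)+\tfrac23\,\varphi\Big(\sum_s q'(s)v(f(s))\Big).$$
Here $q,q'$ are rational probability distributions, $v:X\to[0,1]$ is a rational utility, and $\varphi$ is an increasing piecewise linear bijection of $[0,1]$ with rational breakpoints.

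Finally, we fix some notation for acts. An event $B$ also denotes the act giving $\overline x$ on $B$ and $\underline x$ elsewhere, and a state $s$ stands for $\{s\}$. The act $(x|s)$ gives $x$ in $s$ and $\underline x$ elsewhere. If $f$ and $g$ differ from $\underline x$ on disjoint events, $f+g$ is the act obtained by gluing them.

## 3 FROM TWO LEVELS TO ONE

### 3.1 The Partially Consonant Criterion

The instance that prompted Weng's question has a simple answer.

**Theorem 1** *Fix the blocks, $m$ and $\pi$. The partially consonant criterion has a one-level representation for every finite $X$ and every $v$ iff there is only one block or all blocks are singletons.*

**Proof.** With one block, the criterion is an AEU on $([0,1],\max,\times)$. With singleton blocks, take the product scale $\mathbb R_+^2$, with $p(s)=(m_s,m_s)$ and $u=\langle(v_1,1-v_2),(1-v_1,v_2)\rangle$.

Otherwise, there are distinct $s,t\in B_1$ and $r\in B_2$ with $\pi(s)=\pi(r)=1$. Take consequences $y,y'$ with utilities $\langle1,1\rangle$ and $\langle b,1\rangle$, where $0<b<1$ and $m_2b\le m_1\pi(t)$. Let $e=(y|s)$, $f=(y|t)$ and $g=(y'|r)$. The second coordinate of $V$ is 1 on all sums of these acts, and the first gives
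$$f\succsim g,\qquad e+f\sim e,\qquad e+g+f\sim e+g,\qquad e+g\succ e.$$

Suppose that a one-level representation exists. Put $\alpha=A_1(f)$ and $\beta=A_1(g)$, so that $\alpha\ge\beta$. For any act $d$ with $d(t)=\underline x$,
$$A_1(d+f)=A_1(d)+\alpha,\qquad A_2(d)=A_2(d+f)+\alpha,$$
and likewise for $g$, $r$ and $\beta$. The two indifferences therefore show that $A_1(e)$ and $A_2(e+g)$ absorb $\alpha$. By (Abs) they absorb $\beta$. Hence $e+g\sim e$, a contradiction. ∎

### 3.2 Three Lemmas

We now prepare the undecidability result. The first lemma says that two priors can break the ties of an expected utility in any prescribed way.

**Lemma 1** *Let $EU$ be the expected utility defined by a rational distribution $p^\circ$ with full support and an injective rational $v:X\to[0,1]$ with $v(\underline x)=0$ and $v(\overline x)=1$. From any linear preference such that $EU(f)>EU(g)\Rightarrow f\succ g$, one can compute a two-prior criterion that induces it.*

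**Proof.** If $f\ne g$ and $EU(f)=EU(g)$, the vector $v\circ f-v\circ g$ is not constant. Choose $r\in\mathbb Q^S$, with sum zero, orthogonal to none of these finitely many vectors. Then $\rho(f)=\sum_s r_sv(f(s))$ is injective on each level set of $EU$.

Put $q=p^\circ+2\varepsilon r$ and $q'=p^\circ-\varepsilon r$. For small rational $\varepsilon>0$, these are probability distributions, and the points $EU(f)+2\varepsilon\rho(f)$ and $EU(f)-\varepsilon\rho(f)$ arising from different level sets are distinct. We define $\psi$ on these points so that
$$\tfrac13\psi\big(EU(f)+2\varepsilon\rho(f)\big)+\tfrac23\psi\big(EU(f)-\varepsilon\rho(f)\big)=\operatorname{rk}(f),$$
where $\operatorname{rk}(f)$ counts the acts below $f$ in its level set. To do so, treat the acts of a level set by nondecreasing $|\rho|$. The first point of each act has not occurred for an earlier act, so its equation can be solved.

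The constant acts $\underline x$ and $\overline x$ are alone in their level sets, so $\psi(0)=\psi(1)=0$. Interpolate $\psi$ linearly and put $\varphi(t)=t+\tau\psi(t)$. For small rational $\tau>0$, $\varphi$ is increasing and $V=EU+\tau\operatorname{rk}$ induces the given preference. ∎

The second lemma supplies the scales. We write $[y,y']=yy'-y'y$.

**Lemma 2** *Every finite-dimensional nilpotent Lie algebra $L$ over $\mathbb Q$ embeds, as a Lie algebra, into the infinitesimals of an ordered division ring.*

**Proof.** Choose a basis $e_1,\dots,e_d$ in which $[e_i,e_j]$ is a combination of the $e_l$ with $l>\max(i,j)$, and give $e_i$ weight $2^i$. By the Poincaré–Birkhoff–Witt theorem, the ordered monomials $e^\alpha$, $\alpha\in\mathbb N^d$, form a basis of the enveloping algebra $U(L)$. In the rule $e_je_i=e_ie_j+[e_j,e_i]$, the last term has strictly greater weight. Hence $e^\alpha e^\beta$ equals $e^{\alpha+\beta}$ plus terms of greater weight.

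Order the exponents by weight and then lexicographically. Call an element positive if its least term has a positive coefficient. Least terms multiply, so $U(L)$ is a totally ordered domain. Since $1$ is the least monomial, the elements of $L$ are infinitesimal.

The ring $U(L)$ is Noetherian, hence an Ore domain. The order of an ordered Ore domain extends to its division ring of fractions (Fuchs (1963)). ∎

The third lemma encodes computation in a way that tolerates errors. A *preordered algebra* is a $\mathbb Q$-algebra whose preorder is given by a cone that contains the nonnegative rationals and is closed under sums and products. We write $|y|\le c$ for $-c\le y\le c$. The identity
$$2(cc'-yy')=(c-y)(c'+y')+(c+y)(c'-y'),$$
applied to $y$ and to $-y$, shows that
$$|y|\le c,\ |y'|\le c'\ \Rightarrow\ |yy'|\le cc'.\tag{1}$$

Fix disjoint recursively enumerable sets $\mathrm{Acc},\mathrm{Rej}\subseteq\mathbb N$ that no decidable set separates.

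**Lemma 3** *There are a finite nonempty set $\mathcal R$ and a computable sequence $(W_n)$ of integer polynomials in noncommuting variables $z_1,\dots,z_k$ with the following properties.*

*(a) Let $n\in\mathrm{Rej}$. In any preordered algebra, if $|z_j|\le\frac14$ for all $j$ and $|R(z)|\le\theta$ for all $R\in\mathcal R$, then $|W_n(z)|\le5\theta$.*

*(b) Let $n\in\mathrm{Acc}$. Some ordered division ring contains infinitesimals $z_j$ such that $R(z)=0$ for all $R\in\mathcal R$ and $W_n(z)$ is a positive infinitesimal.*

**Proof.** Take a deterministic two-stack machine that accepts the inputs in Acc and rejects those in Rej. Its stacks have disjoint alphabets $\Gamma$ and $\Gamma'$. At each step it pops one symbol from a stack determined by its control state, pushes some symbols and changes state. The accepting and rejecting states have no rules.

We may assume that every step pushes at least two symbols. To arrange this, add a blank to each alphabet and let each rule push two extra blanks. On reading a blank, the machine pops it, pushes two blanks on the other stack and keeps its state.

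A configuration is written $w\sigma$, where $\sigma$ is a state and $w\in\Gamma^*\times\Gamma'^*$, with the tops of the stacks on the right. Thus $w$ is a word in which letters of $\Gamma$ commute with letters of $\Gamma'$. A rule $a\sigma\to w'\sigma'$ gives the steps $wa\sigma\to ww'\sigma'$. Every configuration has at most one successor, and that successor is strictly longer.

Take one variable for each letter and each state, and put
$$\langle\!\langle a_1\cdots a_\ell\,\sigma\rangle\!\rangle=[z_{a_1},[z_{a_2},\dots[z_{a_\ell},z_\sigma]\dots]].$$
The set $\mathcal R$ consists of:

- $[z_a,z_b]$ for $a\in\Gamma$ and $b\in\Gamma'$;
- $\langle\!\langle a\sigma\rangle\!\rangle-\langle\!\langle w'\sigma'\rangle\!\rangle$ for each rule;
- the variable of the rejecting state.

Let $W_n=\langle\!\langle c_n\rangle\!\rangle$, where $c_n$ is a word for the initial configuration on input $n$.

(a) By (1), $|y|\le c$ implies $|[z_j,y]|\le c/2$. Consider a word with $\ell$ stack letters. Applying a rule changes its polynomial by at most $2^{1-\ell}\theta$.

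The same bound holds for exchanging adjacent letters $a,b$ of different stacks in $wabw'\sigma$. Indeed, by the Jacobi identity, the change is obtained by bracketing the letters of $w$ with $[[z_a,z_b],\langle\!\langle w'\sigma\rangle\!\rangle]$. It is therefore bounded by
$$2^{-|w|}\cdot2\theta\cdot2^{-|w'|-2}=2^{1-\ell}\theta.$$

A step from length $\ell$ needs at most $\ell-1$ exchanges and one rule. Lengths increase strictly, so the whole run changes the polynomial by at most $\sum_{\ell\ge1}\ell\,2^{1-\ell}\theta=4\theta$. The polynomial of the final, rejecting, configuration is bounded by $\theta$.

(b) Let $c_*$ be the final configuration of the run, and $\ell_*$ its length. Take the rational vector space with all configurations as a basis. Let $M$ be its quotient by the span of the differences $c-c'$ for steps $c\to c'$, of the rejecting configurations, and of the configurations longer than $\ell_*$.

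The indicator of the configurations whose run reaches $c_*$ extends to a linear form that vanishes on this span. It equals 1 at $c_n$, so $c_n\ne0$ in $M$.

The span is stable under left multiplication by letters. Words therefore act on the finite-dimensional space $M$, and those longer than $\ell_*$ act as zero. Let $H$ be the span of the operators given by nonempty words. Then $L=H\oplus M$, with
$$[(A,m),(B,m')]=(AB-BA,\ Am'-Bm),$$
is a finite-dimensional nilpotent Lie algebra.

Let $z_a$ be the operator of $a$, and let $z_\sigma\in M$ be the configuration with state $\sigma$ and empty stacks. Each $\langle\!\langle c\rangle\!\rangle$ evaluates to the class of $c$. So $\mathcal R$ vanishes and $W_n(z)$ is a nonzero element of $L$. Now apply Lemma 2. If $W_n(z)<0$, change the signs of all the $z_\sigma$. ∎

### 3.3 Undecidability

From now on, $X=\{\underline x,x_1,\dots,x_k,\overline x\}$. The variable $y_j$ will stand for $u_1(x_j)$. Substitute $z_j=(k+1)y_j-j$, and let $\mathcal G_n$ consist of the following polynomials in $y$:
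$$1\pm4z_j\quad(1\le j\le k),\qquad W_n\pm6R\quad(R\in\mathcal R).$$
We express their positivity by strict preferences.

Write each $G\in\mathcal G_n$ as a sum of monomials with coefficients $\pm1$, repeating monomials as needed. Let $c=1+\sum(\deg w+2)$, where the sum runs over all occurrences $w$ of monomials in all these polynomials.

The state space $S_n$ is a disjoint union of $N$ pairs $T_i=\{s_i,s_i'\}$, $0\le i<N$, of three kinds.

- There are two *reference* pairs, $T_0$ and $T_1$.
- Each occurrence of a monomial $y_{j_1}\cdots y_{j_d}$ has its own *chain* of $d+1$ pairs, labelled $\overline x,x_{j_1},\dots,x_{j_d}$. The first pair of each chain has $T_1$ as its predecessor.
- There are $c$ *margin* pairs.

Let $B_G^+$ (resp. $B_G^-$) contain the state $s_i$ of the last pair in the chain of each positive (resp. negative) monomial occurrence of $G$. Let $O$ and $O'$ be the sets of unprimed and primed states of the margin pairs.

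For acts $f,g$ equal to $\underline x$ on $T_0$, let $f\approx g$ abbreviate the two comparisons $f+s_0\succ g+s_0'$ and $g+s_0\succ f+s_0'$. We require:

$F_1$ (Reference) $s_0\succ s_1\succ s_0'$ and $s_0\succ s_1'\succ s_0'$.

$F_2$ (Balance) $T_i\succ s_0$ and $T_i\approx T_1$ for all $i\ge1$.

$F_3$ (Products) $s_i\approx(x|s_j)$ if $T_i$ is a chain pair with label $x$ and predecessor $T_j$.

$F_4$ (Margins) $s_i+s_0'\succ s_i'+s_0$ for each margin pair $T_i$.

$F_5$ (Inequalities) $B_G^++O'\succ B_G^-+O$ for each $G\in\mathcal G_n$.

The difference in plausibility between $s_0$ and $s_0'$ serves as a tolerance. Conditions $F_1$–$F_3$ compute the monomials up to multiples of it, and $F_4$–$F_5$ impose the inequalities with a margin larger than the accumulated error. The next two lemmas make this precise.

**Lemma 4** *If $n\in\mathrm{Rej}$, no preference satisfying $F_1$–$F_5$ has a one-level representation on any scale.*

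**Proof.** Suppose that $(P,p,u)$ is one. Put $\lambda=p(s_0)$ and $\mu=p(s_0')$. By $F_1$, $\lambda=\mu+\delta$ for some $\delta\le1$.

The finite sums of elements $\le1$ form a subsemiring $P'$. Let $K$ be the ring of formal differences of $P'$, tensored with $\mathbb Q$. Preorder it by the cone of nonnegative rational multiples of images of elements of $P'$. The map $P'\to K$ need not be injective, but it preserves inequalities between elements $\le1$. Let $\eta\ge0$ be the image of $\delta$.

We first show that $\eta\le0$ in $K$. A condition $f\approx g$ gives $|A_1(f)-A_1(g)|\le\eta$. By $F_1$, both $p(s_1)$ and $p(s_1')$ lie between $\mu$ and $\lambda$. Together with $F_2$, this gives
$$|p(s_1)-p(s_1')|\le\eta,\qquad|p(T_i)-p(T_1)|\le\eta\quad(i\ge0).$$
Averaging over $i$ gives $|p(T_1)-\frac1N|\le\eta$, and hence $|p(s_1)-\frac1{2N}|\le\eta$.

Utilities satisfy $|u_1(x)|\le1$. By $F_3$ and (1), each pair of a chain therefore adds at most $\eta$ to the error. The last pair $T_i$ of the chain of a monomial $w$ thus satisfies
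$$\Big|p(s_i)-\frac{w(y)}{2N}\Big|\le(\deg w+2)\,\eta .$$
Conditions $F_4$ and $F_5$ give $p(B_G^+)-p(B_G^-)\ge c\eta$. By the choice of $c$, we obtain $G(y)\ge2N\eta\ge0$ for every $G\in\mathcal G_n$.

Consequently $|z_j|\le\frac14$, $|R(z)|\le W_n(z)/6$ and $W_n(z)\ge2N\eta$. Lemma 3(a) gives $W_n(z)\le\frac56W_n(z)$. So $W_n(z)\le0$, and $\eta\le0$.

We now return to $P$. By the construction of $K$, there are an integer $j\ge1$ and $\gamma,\nu\in P'$ with $j\delta+\gamma+\nu=\nu$. By antisymmetry, $\nu$ absorbs $\delta$. Since $\nu\le2^r$ for some $r$, the element $2^r$ absorbs $\delta$. Multiplying on the left by $\lambda^{r+1}$, we find that $2^r\lambda^{r+1}$ absorbs $\lambda^{r+1}\delta$.

Two inequalities hold in $P$ itself. First, $2\lambda\le\lambda+p(T_1)\le1$. Second, $1\le3N\lambda$, because $p(T_0)\le2\lambda$ and $p(T_i)\le p(T_1)+\lambda\le3\lambda$ for $i\ge1$. They imply
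$$2^r\lambda^{r+1}\le\lambda,\qquad\delta\le(3N)^{r+1}\lambda^{r+1}\delta .$$
By (Abs), $\lambda$ absorbs $\delta$. So does every $p(T_i)$ with $i\ge1$, since $p(T_i)\ge\lambda$.

Finally, compare $T_1+s_0$ with $T_1+s_0'$. Their values of $A_1$ agree because $p(T_1)$ absorbs $\delta$. Their values of $A_2$ agree because $p(T_2)$ does. The two acts are thus indifferent, which contradicts the condition $T_1\approx T_1$ in $F_2$. ∎

For the other direction, let $v(x_j)=j/(k+1)$, $v(\underline x)=0$ and $v(\overline x)=1$. Define a rational distribution $p^\circ$ as follows. Every pair has mass $1/N$. Reference and margin pairs are split equally. A chain pair $T_i$ with label $x$ and predecessor $T_j$ has $p^\circ(s_i)=p^\circ(s_j)v(x)$. This distribution has full support.

Let $EU$ be the resulting expected utility. Let $\mathcal L_n$ be the set of linear preferences on $X^{S_n}$ that satisfy $F_1$–$F_5$ and $EU(f)>EU(g)\Rightarrow f\succ g$. This set is finite and computable from $n$.

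**Lemma 5** *If $n\in\mathrm{Acc}$, some member of $\mathcal L_n$ has a one-level representation on a division scale.*

**Proof.** Take $z$ from Lemma 3(b), and put
$$y_j=\frac{j+z_j}{k+1},\qquad u(x_j)=\langle y_j,1-y_j\rangle,\qquad\eta=\frac{W_n(z)}{8cN}.$$
Give every pair total plausibility $1/N$, with:

- $p(s_0)=\frac1{2N}+\frac\eta2$ and $p(s_1)=\frac1{2N}$;
- $p(s_i)=p(s_j)u_1(x)$ for a chain pair with label $x$ and predecessor $T_j$;
- $p(s_i)=\frac1{2N}+\eta$ for a margin pair.

Then $p$ and $u_1$ differ infinitesimally from $p^\circ$ and $v$, so $p$ and $u$ take their values in the division scale. Since $A_2=1-A_1$, acts are ranked by $A_1$. Conditions $F_1$–$F_4$ are immediate. Condition $F_5$ holds because
$$p(B_G^+)-p(B_G^-)=\frac{G(y)}{2N}\ge\frac{W_n(z)}{2N}>2c\eta=p(O)-p(O').$$

It remains to remove ties. If distinct acts $f,g$ are tied, the vector $d=u_1\circ f-u_1\circ g$ is not constant. Choose $r\in\mathbb Q^{S_n}$, with sum zero, such that $\sum_sr_sd_s\ne0$ for all these vectors. This only requires avoiding finitely many proper rational subspaces. Replace $p$ by $p+\varepsilon r$, where $\varepsilon$ is a positive infinitesimal small enough to preserve the finitely many strict comparisons.

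The resulting preference is linear. It belongs to $\mathcal L_n$ because $A_1$ is infinitesimally close to $EU$. ∎

We can now state the main result.

**Theorem 2** *There is a finite set $X$ for which no algorithm does the following. Given a finite $S$ and a two-prior criterion inducing a linear preference on $X^S$, it halts, answers yes if the preference has a one-level representation on a division scale, and answers no if it has none on any scale.*

**Proof.** Suppose that such an algorithm exists. Given $n$, compute $\mathcal L_n$, convert each member into a two-prior criterion by Lemma 1, and run the algorithm on each. If $n\in\mathrm{Acc}$, some answer is yes by Lemma 5. If $n\in\mathrm{Rej}$, no answer is yes by Lemma 4. We have separated Acc from Rej by a decidable set, a contradiction. ∎

**Corollary 1** *Let $\mathcal K$ be a class of scales containing all division scales. It is undecidable whether a linear preference on a finite decision problem has a one-level representation on a member of $\mathcal K$. Hence no axiom system whose satisfaction by finite preferences is decidable characterizes these preferences.*

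The corollary applies to all scales, to the totally ordered scales, and to the scales satisfying $E_1$ and $E_2$. It excludes every finite list of first- or higher-order axioms about states, consequences and acts. It does not exclude merely sufficient conditions that assume a rich state space.

The phenomenon does not depend on exact parameter values. Since the preferences have no ties, they are unchanged by small perturbations of $q$, $q'$ and $\varphi$.

## 4 COMMUTATIVE SCALES

Say that a scale *has a half* if $h+h=1$ for some $h$. Probability has a half, and so do possibility and $\kappa$-rankings, where $h=1$. Weng's condition $E_2$, applied to $\lambda=\mu=1$, also provides one. Corollary 1 applies to the class of scales with a half. We show that adding commutativity makes the problem decidable for complete preferences.

Call a polynomial, or a vector of polynomials, *nonnegative* if all its coefficients are. We rely on the following result.

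**Fact** *Given generators of a submodule of $\mathbb Q[t_1^{\pm1},\dots,t_r^{\pm1}]^d$, one can decide whether it contains a nonnegative vector with all coordinates nonzero.*

It rests on the work of Einsiedler et al. (2003). The form stated here follows from Lemma 3.7 and Theorem 3.9 of Dong (2023), with $I=J=\{1,\dots,d\}$.

For an ideal $J$ of a commutative polynomial ring $\mathbb Q[Y]$, let $J^+$ be the span of the monomials that occur in nonnegative elements of $J$. It is a monomial ideal. Our first lemma computes it.

**Lemma 6** *Generators of $J^+$ can be computed from generators of $J$.*

**Proof.** We maintain a monomial ideal $\mathfrak a\subseteq J^+$, initially zero. Call a nonnegative element of $J+\mathfrak a$ outside $\mathfrak a$ a *witness*. If there is no witness, then $\mathfrak a=J^+$.

If there is one, we find one by enumeration and add its monomials to $\mathfrak a$. These monomials lie in $J^+$. Indeed, the witness differs from an element of $J$ only on monomials of $\mathfrak a$, and the coefficients of those can be raised by adding nonnegative elements of $J$. By Dickson's lemma, $\mathfrak a$ grows only finitely often. It therefore suffices to decide whether a witness exists.

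For $Z\subseteq Y$, invert the variables of $Z$, and let $\mathfrak a_Z$ and $J_Z$ be the extended ideals. Let $\Sigma_Z$ be the set of monomials $m$ in $Y\setminus Z$ such that $m\notin\mathfrak a_Z$ but $tm\in\mathfrak a_Z$ for every $t\in Y\setminus Z$. Their exponents are bounded by those of the generators of $\mathfrak a$, so $\Sigma_Z$ is finite and computable. For nonempty $\Sigma\subseteq\Sigma_Z$, Gröbner elimination gives generators of
$$M_{Z,\Sigma}=\Big\{(b_m)\in\mathbb Q[Z^{\pm1}]^\Sigma:\ \sum_m b_m\,m\in J_Z+\mathfrak a_Z\Big\}.$$
We claim that a witness exists iff some $M_{Z,\Sigma}$ contains a nonnegative vector with all coordinates nonzero. The Fact then finishes the proof.

Such a vector yields a witness after multiplication by a monomial in $Z$. Conversely, take a witness $b$ with the fewest monomials. None of them lies in $\mathfrak a$. All have the same ideal quotient $(\mathfrak a:m)$: otherwise, multiplying by a monomial and deleting the terms in $\mathfrak a$ would give a shorter witness.

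Multiply $b$ by a monomial so that this common quotient becomes maximal while remaining proper. Let $Z$ be the set of variables outside the quotient. By maximality, multiplication by a variable of $Z$ does not change the quotient, so it contains no monomial in $Z$. Each monomial of $b$ is therefore a monomial in $Z$ times an element of $\Sigma_Z$. Grouping the terms of $b$ gives the required vector. ∎

The second lemma decides absorption in a finitely presented commutative semiring.

**Lemma 7** *Let $\equiv$ be the semiring congruence on $\mathbb N[Y]$ generated by finitely many given equations, one of which is $2h=1$. Assume that every variable is at most 1 in the natural preorder of the quotient. Given $a\in\mathbb N[Y]$ and $\delta\in Y$, one can decide whether $a+\delta+\gamma\equiv a$ for some $\gamma\in\mathbb N[Y]$.*

**Proof.** Include each equation $l=r$ in both orientations. Let $\mathfrak b$ be the least monomial ideal that contains $a$ and satisfies $wl\in\mathfrak b\Rightarrow wr\in\mathfrak b$ for all equations and all monomials $w$. It is computed by repeating
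$$\mathfrak b\leftarrow\mathfrak b+(\mathfrak b:\operatorname{mon}l)\operatorname{mon}r,$$
where $\operatorname{mon}l$ is the ideal generated by the monomials of $l$. The process stops by Dickson's lemma. Since the variables are at most 1, induction shows that every monomial of $\mathfrak b$ is, in the quotient, at most an integer multiple of $a$.

Let $J$ be the rational span of the polynomials $w(l-r)$ with $wl\in\mathfrak b$. It is an ideal with computable generators. We show that the answer is yes iff $\delta\in J^+$, which Lemma 6 decides.

The congruence is generated by the steps $b+wl\to b+wr$, with $b\in\mathbb N[Y]$. A sequence of steps starting at $a$ stays in $\mathfrak b$, and each step changes the polynomial by an element of $J$. So $a+\delta+\gamma\equiv a$ implies $\delta+\gamma\in J$, and $\delta\in J^+$.

Conversely, let $\delta\in J^+$. After clearing denominators, some $g\in\mathbb N[Y]$ containing the monomial $\delta$ has the form $\sum_iw_i(l_i-r_i)$ with $w_il_i\in\mathfrak b$. Put $b=\sum_iw_ir_i$. Then $b+g\equiv b$, and $b\le2^ja$ in the quotient for some $j$. Hence $2^ja+g\equiv2^ja$. Multiplying by $h^j$ gives $a+h^jg\equiv a$. Using this relation $2^j$ times gives $a+g\equiv a$. ∎

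**Theorem 3** *Given finite $S$ and $X$ and a complete preorder on $X^S$, one can decide whether it has a one-level representation on a commutative scale with a half.*

**Proof.** Take variables $h$, $p(s)$, $u_1(x)$ and $u_2(x)$, together with $\delta_{fg}$ and $\delta'_{fg}$ for each pair $f\succsim g$. Impose $2h=1$, the normalization equations for $p$ and $u$ in Definition 2 (including $u_1(x)+u_2(x)=1$), and
$$A_1(f)=A_1(g)+\delta_{fg},\qquad A_2(g)=A_2(f)+\delta'_{fg}.$$
All variables are at most 1 in the commutative semiring so presented. Identify any two of its elements that are each at most the other. This is a congruence, and the quotient is a commutative scale $P$ with a half.

In $P$, $f\succsim g$ implies $AEU(f)\ge_2AEU(g)$. Since $\succsim$ is complete, we have a representation provided that $AEU(f)\ne AEU(g)$ whenever $f\succ g$. This condition is also necessary, because any representation on a commutative scale with a half induces a homomorphism from $P$.

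Finally, $A_1(f)=A_1(g)$ holds in $P$ iff $A_1(g)+\delta_{fg}+\gamma\equiv A_1(g)$ for some $\gamma$, and similarly for $A_2$. Lemma 7 decides these finitely many questions. ∎

The preferences recognized by Theorem 3 form a decidable set, and each has a representation. By Theorem 2, this set cannot contain all the two-prior preferences representable on division scales. Some two-prior criteria therefore reduce to one level on a division scale but on no commutative scale with a half.

## 5 RELATED WORKS

The question studied here is from Section 5 of Weng (2006), and we know of no earlier answer to it. Weng (2013) later axiomatized the qualitative subclass based on an idempotent sum and a triangular norm. Giang and Shenoy (2003, 2011) axiomatized their criterion directly on partially consonant lotteries. Hashidate (2026) studies a different collapse of two layers into one, within a real-valued family of second-order criteria.

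The classical obstacles to axiomatization on finite domains are weaker than Corollary 1. Kraft et al. (1959) showed that de Finetti's axioms do not suffice for an additive representation, and Scott and Suppes (1958) exhibited a measurement theory with no finite universal axiomatization. Representability nevertheless remains decidable in those settings, by linear programming (Scott (1964)). At the other extreme, Chu and Halpern (2003) can represent every preference because they impose very few algebraic laws. Corollary 1 concerns a model between these two.

Lemma 3 draws on established methods. Inseparability of word problems from their finite versions goes back to Gurevich (1966), and the use of two commuting free factors to Mihailova (1958). Kharlampovich and Sapir (1995) survey simulations of machines in Lie algebras. Quantitative control of approximate relations is used by Mehta et al. (2023) for positivity in $*$-algebras. Ordering a ring by leading terms, as in Lemma 2, is classical.

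Undecidability of equations over ordered division rings can be derived from the orderable group of Bludov and Glass (2012). That route does not directly give Theorem 2. Plausibilities and utilities are bounded, our preferences contain no indifferences, and the negative instances must fail on every scale, including those without cancellation.

In Section 4, the positivity theorem of Einsiedler et al. (2003), in the effective form given by Dong (2023), is the essential outside ingredient. Our contribution there is the reduction to it.

## 6 CONCLUSION

We have examined Weng's question on finite decision problems. The criterion of Giang and Shenoy reduces to one level for all utilities only in degenerate cases. For two-prior criteria, reducibility is undecidable over any class of scales containing the division scales. At the generality in which they are stated, Weng's representation theorems therefore cannot be turned into an effective test once the scale and the measure are unknown. For complete preferences and commutative scales with a half, such a test exists.

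Several commutative cases remain open. Theorem 3 does not cover incomplete preferences or scales without a half, and it does not decide representability within the smaller class satisfying $E_2$. We also give no bound on the running time of its algorithm.

## References

Bludov, V. V. and Glass, A. M. W. (2012). A finitely presented orderable group with insoluble word problem. *Bull. London Math. Soc.* 44.

Chu, F. and Halpern, J. (2003). Great expectations. Part I: On the customizability of generalized expected utility. *IJCAI*.

Dong, R. (2023). Semigroup algorithmic problems in metabelian groups. arXiv:2304.12893.

Einsiedler, M., Mouat, R. and Tuncel, S. (2003). When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatsh. Math.* 140.

Fuchs, L. (1963). *Partially Ordered Algebraic Systems*. Pergamon.

Giang, P. and Shenoy, P. (2003). Decision making with partially consonant belief functions. *UAI*.

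Giang, P. and Shenoy, P. (2011). A decision theory for partially consonant belief functions. *Int. J. Approx. Reasoning* 52.

Gurevich, Y. (1966). The word problem for certain classes of semigroups. *Algebra i Logika* 5.

Hashidate, Y. (2026). The uniqueness of exponential second-order expected utility. arXiv:2609.26552.

Kharlampovich, O. and Sapir, M. (1995). Algorithmic problems in varieties. *Int. J. Algebra Comput.* 5.

Klibanoff, P., Marinacci, M. and Mukerji, S. (2005). A smooth model of decision making under ambiguity. *Econometrica* 73.

Kraft, C., Pratt, J. and Seidenberg, A. (1959). Intuitive probability on finite sets. *Ann. Math. Statist.* 30.

Mehta, A., Slofstra, W. and Zhao, Y. (2023). Positivity is undecidable in tensor products of free algebras. arXiv:2312.05617.

Mihailova, K. A. (1958). The occurrence problem for direct products of groups. *Dokl. Akad. Nauk SSSR* 119.

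Scott, D. (1964). Measurement structures and linear inequalities. *J. Math. Psychology* 1.

Scott, D. and Suppes, P. (1958). Foundational aspects of theories of measurement. *J. Symbolic Logic* 23.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Weng, P. (2006). Axiomatic foundations for a class of generalized expected utility: algebraic expected utility. *UAI*; arXiv:1206.6867.

Weng, P. (2013). Axiomatic foundations of generalized qualitative utility. *Multi-disciplinary Trends in Artificial Intelligence*. Springer.
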